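# The Exact Communication Exponent of Earth Mover's Distance Queries with Fixed Doubling Dimension or Fixed Dimension $d\ge 3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Chen, Yang and Wang compare the earth mover's distance (EMD) of two point sets with a threshold by reading a hierarchical tree. For radius $\Delta$, fixed doubling dimension $\rho$ and error $\epsilon\Delta$, their tree has $O(\epsilon^{-2(\rho+1)})$ nodes. We determine how much information such a query needs. Two parties hold weights on a public point set, and may use randomness, any number of rounds and unlimited computation. As $\epsilon\to0$, the worst-case communication is $\epsilon^{-d+o(1)}$ bits in $\mathbb R^d$ for every fixed $d\ge3$. It is $\epsilon^{-\rho+o(1)}$ bits for Euclidean sets of fixed doubling dimension $\rho>0$ and unrestricted ambient dimension. Thus sending the weights of an entire net is optimal up to a factor $\epsilon^{-o(1)}$. For fixed $d\ge3$ and $\xi>0$, we also show that a query on $n$ points with relative error $n^{-\xi}$ needs $n^{1-1/d-\xi}$ bits.

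## 1 Introduction

Let $A$ and $B$ be weighted point sets of equal total weight in a Euclidean space. Their *earth mover's distance* is the least average distance that the weight of $A$ must travel to become $B$. Ding, Chen, Yang and Wang [8] studied the **EMD query problem**, which asks only on which side of a threshold $T$ this distance lies. Their algorithm builds a tree on $A\cup B$, records at each node the weights of $A$ and $B$ below it, and inspects one full level at a time. Suppose the sets have radius $\Delta$ and fixed doubling dimension $\rho$. If the gap $\delta=|\mathcal{EMD}(A,B)-T|$ exceeds $\epsilon\Delta$, the algorithm stops after $O(\epsilon^{-2(\rho+1)})$ nodes.

A net has only $O(\epsilon^{-\rho})$ points, so this exponent is easily lowered to $\rho$. The harder question is **whether a query has to read a whole level at all**. One could sample nodes, refine only where the answer is in doubt, or store a sketch in place of the weights. This matters when datasets are indexed once and compared many times, or are held at different sites. For tree metrics such savings are possible, since EMD is then an $\ell_1$ distance and has a sketch of $O(\epsilon^{-2})$ words [12].

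**Our contribution.** We show that none of these methods improves the exponent in Euclidean space. Our bounds hold for randomized two-party communication with any number of rounds (Theorem 2).

1. In $\mathbb R^d$, for every fixed $d\ge3$, the query needs $\epsilon^{-d+o(1)}$ bits. The exponent $d$ is optimal.
2. For fixed doubling dimension $\rho>0$ and unrestricted ambient dimension, which is the setting of [8], it needs $\epsilon^{-\rho+o(1)}$ bits. The exponent $\rho$ is optimal.
3. For fixed $d\ge3$ and $\xi>0$, a query on $n$ points in $\mathbb R^d$ with $\delta>n^{-\xi}T$ needs $n^{1-1/d-\xi}$ bits. So the data-dependent cost $\mathrm{poly}(\Delta/\delta)$ of [8] cannot be replaced by $\mathrm{poly}(T/\delta)\,n^{o(1)}$.

### 1.1 Existing Lower Bounds for EMD

The closest results have exponents below $2$ in every dimension. Driemel *et al.* [10] proved that additive error $\epsilon\Delta$ requires $\Omega(\epsilon^{-d/(d+1)})$ range counting queries. Mai *et al.* [13] proved an $\Omega(\epsilon^{-2d/(d+4)})$ communication bound, on a smooth family of inputs, for protocols that evaluate or certify the transport cost.

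Estimating EMD from independent samples is known to be hard [9], and takes $\epsilon^{-d+o(1)}$ samples for $d\ge3$ [14]. Sample bounds need not survive preprocessing: the $\ell_1$ distance needs almost linearly many samples [16], yet has small sketches. Azarmehr *et al.* [4], building on [5], proved an almost quadratic bound on distance queries in an *unknown* metric. In our problem all distances are public.

For relative error, Andoni *et al.* [1] gave constant-factor planar sketches whose size is a small power of the grid side. Known lower bounds include $\Omega(d/c)$ bits for approximation factor $c$ on the Hamming cube [2], and the impossibility of constant size together with constant approximation in the plane [3].

Our proof borrows several ideas. From [4, 5] we take the use of a random graph of candidate edges, and of recursion to neutralize the few cycles that an algorithm finds. Moment matching is standard in distribution estimation [17], and our one-sided use of it resembles the analysis of AND-OR trees [6, 15]. Simulating gates by flows with geometric capacities goes back to [11]. We pass from queries to communication by the lifting theorem of [7].

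### 1.2 Preliminaries

**Definition 1 (EMD).** Let $P$ be a finite Euclidean point set. Let $A=(P,\alpha)$ and $B=(P,\beta)$ have nonnegative weights, each of total $W$. Then $\mathcal{EMD}(A,B)$ is $1/W$ times the minimum cost of transporting $\alpha$ to $\beta$. By Kantorovich–Rubinstein duality,
$$W\cdot\mathcal{EMD}(A,B)=\max_{f\ 1\text{-Lipschitz}}\ \sum_{p\in P}f(p)\big(\alpha(p)-\beta(p)\big).\tag{1}$$

**Definition 2 (Two-party $\epsilon$-query).** The set $P$ and the numbers $W,T$ are public, and $\Delta$ is the radius of the minimum enclosing ball of $P$. Alice knows $\alpha$ and Bob knows $\beta$. They are promised that $|\mathcal{EMD}(A,B)-T|>\epsilon\Delta$. Using public coins, they must decide with probability at least $2/3$ whether $\mathcal{EMD}(A,B)>T$.

**Definition 3 (Doubling dimension).** The doubling dimension of $P$ is the least $\rho$ such that every set $P\cap Ball(p,2r)$ with $p\in P$ can be covered by at most $2^\rho$ balls of radius $r$ centered in $P$. In particular, $2^\rho$ is an integer.

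**Claim 1.** For fixed $\rho$ or $d$, the $\epsilon$-query can be solved with $O(\epsilon^{-\rho}\log\frac1\epsilon)$ bits in doubling dimension $\rho$, and with $O(\epsilon^{-d}\log\frac1\epsilon)$ bits in $\mathbb R^d$.

Indeed, $P$ is covered by $R=O(\epsilon^{-\rho})$, respectively $R=O(\epsilon^{-d})$, balls of radius $\epsilon\Delta/4$. Alice moves her normalized weights to the centers. She rounds them to multiples of $1/\lceil4R/\epsilon\rceil$, preserving their sum, and sends them. Each of the two steps changes the EMD by at most $\epsilon\Delta/4$.

We use the following case of [7, Theorem 1.2].

**Lifting theorem.** Let $\varphi$ be a partial Boolean function of $n$ bits whose randomized query complexity with error $0.4$ is $Q$. Replace each input bit by the inner product modulo $2$ of a block of $\ell_0$ bits held by Alice and a block of $\ell_0$ bits held by Bob. If $\ell_0\ge C_0\log(2n)$, for an absolute constant $C_0$, then the resulting problem needs $\Omega((Q-O(1))\ell_0)$ bits of public-coin communication with error $1/3$.

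Logarithms are in base $2$. Our constructions have a parameter $N\to\infty$, while $d,\rho,h,\xi,\theta$ stay fixed. "W.h.p." means with probability $1-N^{-\omega(1)}$, uniformly over all inputs and querying strategies.

**Organization.** Section 2 builds a hierarchical network whose maximum flow is hard to estimate. Section 3 turns it into point sets. The proofs of two claims are in Section 5.

## 2 A Hierarchical Flow Network

A *network* is a directed multigraph with positive integer capacities, a source $s$ and a sink $t$. It has no loops, no isolated vertices and no arcs leaving $t$. Some arcs of capacity $1$ are *switches*. Each switch is labeled by a Boolean variable and is present exactly when that variable is $1$. Several switches may share a variable. We write $\mathrm{val}(\mathcal G,x)$ for the maximum flow value under the assignment $x$, and $\mathrm{size}(\mathcal G)$ for the total capacity of all arcs.

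An *encoding* is a random map $x\mapsto y$ between bit strings. A *simulator* for it answers adaptive queries to bits of $y$, with exactly the correct joint distribution, and may read bits of $x$ as it goes.

**High-level idea.** We first encode the switches of a network so that the flow still responds to them, while $q$ queries to the encoding reveal only about $q^2/N$ of them. Repeating this gives a network of size $N^{1+o(1)}$ that hides a flow difference of $N$ from $N^{1-\xi}$ queries. We then substitute this network for its own switches, $h$ times.

**Lemma 1.** Let $\mathrm{size}(\mathcal G)\le N^{1+o(1)}$. There are a network $\mathcal G'$ of size $N^{1+o(1)}$, an integer $F'\ge0$ and an encoding $x\mapsto y$ with a simulator, such that for every $x$ and $q$, w.h.p.:

(i) $|\mathrm{val}(\mathcal G',y)-\mathrm{val}(\mathcal G,x)-F'|\le N^{0.6}$;

(ii) the simulator reads at most $q^2/N^{1-o(1)}$ bits of $x$ during its first $q$ queries.

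*Proof.* Put
$$\ell=\lceil\log N\rceil,\qquad k=2^{\lceil\sqrt\ell\rceil},\qquad D=k^3,\qquad L=4\lceil\sqrt\ell\rceil,\qquad \kappa_j=\ell^{2(L-j)}\quad(0\le j\le L).$$
All of these are $N^{o(1)}$. Let $\Lambda=k^J$ be the least power of $k$ that is at least $2\ell^2\max\{N,\mathrm{size}(\mathcal G)\}$. Then $\Lambda=N^{1+o(1)}$ and $\Lambda/(k-1)^L=o(1)$.

**Claim 2.** There are probability measures $\pi_+,\pi_-$ on $\{0\}\cup[\frac1{4k^2},1]$ with mean $1/2$ and equal moments up to order $k$, such that $\pi_+(\{0\})\ge1/4$ and $\pi_-(\{0\})=0$.

**The random layers.** Take layers $V_0,\dots,V_L$, each a copy of $\{1,\dots,k\}^J$. For each switch $e$ of $\mathcal G$, reserve two groups $Z_e^0,Z_e^1\subset V_L$ of $\ell^2$ vertices, all groups being disjoint. Write $x_e$ for the value of the variable of $e$. A *pair* is an element $(u,v)$ of some $V_{j-1}\times V_j$. We make the following choices, each with fresh randomness.

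- Every vertex gets a sign $\sigma_v=\pm1$, which is uniform outside $V_L$. In $V_L$, the sign is $+1$ on the groups $Z_e^{x_e}$ and $-1$ elsewhere.
- Every $v\notin V_0$ gets a number $p_v$ drawn from $\pi_{\sigma_v}$.
- Every pair gets a status $\chi_{uv}=\pm1$ with mean $\sigma_u(2p_v-1)$.
- Every pair is a *candidate* with probability $D/\Lambda$.

A pair is *live* if it is a candidate with status $+1$. A vertex of $V_0$ is *free* if its sign is $+1$, and any other vertex $v$ is *free* if $p_v=0$. Free vertices have sign $+1$. Hence, for free $u$, the pair $(u,v)$ is live with probability $p_vD/\Lambda$. In particular, **no live pair joins two free vertices**.

**The network $\mathcal G'$.** It has three parts.

(a) Each $v\in V_j$ has an arc of capacity $\kappa_j$, from $s$ if $j$ is even and to $t$ if $j$ is odd. For $j=0$ this arc consists of $\kappa_0$ parallel switches, whose variable is $1$ when $v$ is free.

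(b) Live pairs are routed through a butterfly. For $0\le i\le J$, a *rectangle of stage $i$* is the set of pairs $(u,v)\in V_{j-1}\times V_j$ with the first $i$ digits of $v$ and the last $J-i$ digits of $u$ prescribed. It has $\Lambda$ pairs, and for $i<J$ it meets $k$ rectangles of stage $i+1$.

Give each rectangle $2D$ nodes. The $a$-th node *belongs* to the $a$-th live pair of the rectangle in lexicographic order, if that pair exists. Whenever two rectangles of consecutive stages meet, join each node of one to each node of the other by $\kappa_0$ parallel switches. Their variable is $1$ when both nodes belong to the same pair. Finally, identify the nodes of the stage-$0$ rectangle $\{u\}\times V_j$ with $u$, and those of the stage-$J$ rectangle $V_{j-1}\times\{v\}$ with $v$. All these switches point from the even layer toward the odd layer.

(c) Keep the ordinary arcs of $\mathcal G$. Replace each switch $e=(u,v)$ by new vertices $e_1,e_2,e_3$ and the ordinary unit arcs
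$$u\to e_1,\quad e_1\to t,\quad s\to e_2,\quad e_2\to v,\quad e_2\to e_1,\quad e_2\to e_3,\quad e_3\to t.$$
Add unit arcs from every vertex of $Z_e^0$ to $e_1$, and from every vertex of $Z_e^1$ to $e_3$.

The string $y$ lists the variables in (a) and (b). Part (b) has $LJ\Lambda k(2D)^2\kappa_0$ switches, and the total size is $N^{1+o(1)}$. By the Chernoff bound, w.h.p. every rectangle has at most $2D$ candidates. The present switches in (b) then form internally disjoint paths of capacity $\kappa_0$, one for each live pair.

**The flow value.** W.h.p. each layer below $V_L$ has at least $\Lambda/10$ free vertices, and each group $Z_e^{x_e}$ contains a free vertex. Condition on signs and numbers $p_v$ with these properties.

A non-free $v\in V_j$ with $j\ge1$ has, in expectation, at least $D/(40k^2)=k/40$ live pairs with free vertices of $V_{j-1}$. So w.h.p. every such $v$ has one. Let $v$ choose one of these free vertices uniformly as its *witness*. The choices are independent, and by symmetry a given free vertex is chosen by $v$ with probability at most $10/\Lambda$. So w.h.p. no vertex is chosen more than $\ell^2$ times.

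Let $Y$ be the sum of $\kappa_j$ over all $j\ge1$ and all non-free $v\in V_j$. Let $M_0$ be the number of switches of $\mathcal G$. We show that, on the above events,
$$\mathrm{val}(\mathcal G',y)=\mathrm{val}(\mathcal G,x)+2M_0+Y.\tag{2}$$

For the lower bound, send $\kappa_j$ units from $s$ to $t$ through each non-free $v\in V_j$, $j\ge1$, and its witness. This is feasible because $\ell^2\kappa_j=\kappa_{j-1}$. Next take a maximum flow $\psi$ of $(\mathcal G,x)$. For each switch $e=(u,v)$, pick a free $w\in Z_e^{x_e}$. Since $L$ is even, $w$ has an unused unit arc from $s$.

- If $x_e=0$, send one unit along each of $s,w,e_1,t$ and $s,e_2,e_3,t$.
- If $x_e=1$, send one unit along $s,w,e_3,t$. Saturate $s\to e_2$ and $e_1\to t$. Put $\psi_e$ on $u\to e_1$ and on $e_2\to v$, and put $1-\psi_e$ on $e_2\to e_1$.

In both cases the flow value grows by $2$.

For the upper bound, start from the source side $S$ of a minimum cut of $(\mathcal G,x)$. Add the free vertices of even layers and the non-free vertices of odd layers. The arcs (a) contribute $Y$. No path in (b) leads from $S$ to its complement, since both of its ends would be free. So (b) contributes nothing if each path's inner nodes go with its first vertex. For a switch $e=(u,v)$, the group $Z_e^{1-x_e}$ lies outside $S$.

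- If $x_e=0$, add only $e_1$ to $S$. This costs $2$.
- If $x_e=1$, add $e_3$. Also add $e_1$ and $e_2$ if $v\in S$, and add $e_1$ alone if $u\in S$ and $v\notin S$. This costs $3$ if $e$ was cut, and $2$ otherwise.

This proves (2). Exactly $M_0\ell^2$ vertices of $V_L$ have sign $+1$, so $\mathbb E Y$ does not depend on $x$. Moreover, $Y$ is a sum of $L\Lambda$ independent terms in $[0,\kappa_0]$. Hoeffding's inequality gives (i) with $F'=2M_0+\lfloor\mathbb EY\rfloor$.

**The simulator.** View a set $H$ of pairs as a graph. Let $\mathrm{cyc}(H)$ be its number of edges, minus its number of vertices, plus its number of components.

**Claim 3.** There are sets $R(H)\subseteq V_L$, depending only on $H$ and increasing with $H$, such that
$$|R(H)|\le\frac{\Lambda}{(k-1)^L}+\frac{2\,\mathrm{cyc}(H)}{k-2}.$$
Given the signs on $V_0$, the distribution of $(\chi_{uv})_{(u,v)\in H}$ depends on the signs on $V_L$ only through those on $R(H)$.

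The simulator first samples the candidates and the signs on $V_0$. The signs answer all queries of type (a). For a query of type (b), it *exposes* the two rectangles involved and adds their candidates to a set $H$, initially empty. It then reads the signs on $R(H)$, which takes at most one bit of $x$ per vertex. Finally, it samples the new statuses conditionally on everything sampled before. By Claim 3 it knows this conditional distribution, so the simulation is exact.

Think of the pairs as exposed one at a time. Given what was exposed before, each new pair is a candidate with probability $D/\Lambda$. Call it *risky* if both of its ends already lie on edges of $H$. Only a risky candidate can increase $\mathrm{cyc}(H)$, and only by $1$.

If all rectangles have at most $2D$ candidates, then after $q$ queries $H$ has at most $8Dq$ vertices, so at most $32D^2q^2$ pairs were risky. The number of candidates among the first $32D^2q^2$ risky pairs is dominated by a binomial variable of mean $\mu=32D^3q^2/\Lambda$. Thus w.h.p. $\mathrm{cyc}(H)\le6\mu+\ell^2$, and Claim 3 gives $|R(H)|\le\mu+1/2$ for large $N$. An integer with this bound is at most $2\mu$, which proves (ii). ∎

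**Lemma 2.** Fix $\xi\in(0,1)$ and let $q=\lfloor N^{1-\xi}\rfloor$. There are a network $\mathcal G^*$ of size $N^{1+o(1)}$, an integer $0\le F\le N^{1+o(1)}$ and an encoding $b\mapsto x$ of one bit with a simulator, such that w.h.p.
$$|\mathrm{val}(\mathcal G^*,x)-F-bN|\le N^{2/3}$$
and the simulator answers its first $q$ queries without reading $b$.

*Proof.* Start with $N$ parallel switches from $s$ to $t$, all labeled $b$. Apply Lemma 1 a constant number $r$ of times, where $2^r\xi>1$. The errors add up to at most $rN^{0.6}$. Compose the simulators. After passing through $i$ of them, $q$ queries have become at most $N^{1-2^i\xi+o(1)}$ queries. For $i=r$ this is less than $1$. ∎

**The hierarchy.** Let $I$ be the set of variables of $\mathcal G^*$, and let $M\le N^{1+o(1)}$ be its number of switches. Choose an integer $c\ge1$, which may depend on $N$. We define networks $\mathcal K_0,\dots,\mathcal K_h$ whose switches are controlled by the players.

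The network $\mathcal K_0$ computes the inner product of Alice's block $X$ and Bob's block $X'$. The block length $\ell_0=O(\log N)$ is chosen to suit the lifting theorem for $|I|^h$ bits. For $1\le i\le\ell_0$ and $a\in\{0,1\}$ there are four switches:

- $(i-1,a)\to(i,a)$ is present if $X_i=0$, and $(i-1,a)\to(i,a)'$ if $X_i=1$;
- $(i,a)'\to(i,a)$ is present if $X_i'=0$, and $(i,a)'\to(i,1-a)$ if $X'_i=1$.

With source $(0,0)$ and sink $(\ell_0,1)$, the value is $\langle X,X'\rangle\bmod2$. Exactly half of the switches are present on every input. Put $F_0=0$.

To obtain $\mathcal K_j$, multiply the ordinary capacities of $\mathcal G^*$ by $N^{j-1}$. Replace each switch $(u,v)$ by new vertices $u',v'$ and

- arcs $u\to u'$ and $v'\to v$ of capacity $N^{j-1}$;
- arcs $s\to u'$ and $v'\to t$ of capacity $F_{j-1}$, omitted if this is $0$;
- a *chain* from $u'$ to $v'$ of $c$ copies of $\mathcal K_{j-1}$, in which the sink of each copy is the source of the next.

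Put $F_j=MF_{j-1}+N^{j-1}F$, so that $F_j\le N^{j+o(1)}$. The blocks of $\mathcal K_j$ are indexed by $I^j$. All copies that replace a switch with variable $i$ use the blocks $\{i\}\times I^{j-1}$. The value of $\mathcal K_j$ therefore depends only on the string $z\in\{0,1\}^{I^j}$ of inner products. A chain acts as one arc whose capacity is the common value of its copies.

We call these $cM$ copies the *children* of $\mathcal K_j$. The *frame* of $\mathcal K_j$ consists of the remaining arcs, their ends, and the terminals (sources and sinks) of the children. The frame of $\mathcal K_0$ is all of $\mathcal K_0$. The frame of $\mathcal K_j$ has at most $cN^{1+o(1)}$ vertices and arcs, and its total capacity is $U_j\le N^{j+o(1)}$. It contains all arcs into $t$, so $\mathrm{val}(\mathcal K_j)\le U_j$.

**Theorem 1.** Fix $\xi\in(0,1)$ and $h\ge1$, and let $F^*=F_h+\lceil N^h/2\rceil$. For every $c$, distinguishing $\mathrm{val}(\mathcal K_h)\ge F^*$ from $\mathrm{val}(\mathcal K_h)\le F^*-N^h/4$ needs $\Omega(N^{(1-\xi)h})$ bits of communication.

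*Proof.* Define random strings by $z_0(b)=b$ and the following rule. To draw $z_j(b)$, encode $b$ as $x$ by Lemma 2, and concatenate independent strings $z_{j-1}(x_i)$ for $i\in I$. We show by induction that w.h.p.
$$|\mathrm{val}(\mathcal K_j,z_j(b))-F_j-bN^j|\le N^{j-1/3+o(1)}.\tag{3}$$

Suppose first that each chain with variable $i$ has capacity exactly $F_{j-1}+x_iN^{j-1}$. Fix the sides of $u$ and $v$ in a cut with source side $S$. The cost of placing $u',v'$ is $F_{j-1}$ plus

- $N^{j-1}[v\notin S]$ if both are in $S$, and at least this if only $v'$ is;
- $N^{j-1}[u\in S]$ if neither is in $S$;
- $x_iN^{j-1}$ if only $u'$ is in $S$.

The minimum is $F_{j-1}+x_iN^{j-1}[u\in S,\,v\notin S]$. So the value of $\mathcal K_j$ would be $MF_{j-1}+N^{j-1}\mathrm{val}(\mathcal G^*,x)$. The true value differs from this by at most the sum of the errors of the $M$ chains, which gives (3).

Define a partial function by $\varphi(z)=b$ when $|\mathrm{val}(\mathcal K_h,z)-F_h-bN^h|\le N^h/4$. By (3), w.h.p. $\varphi(z_h(b))=b$.

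Answer queries to $z_h(b)$ by a tree of simulators, one for each encoding used. A simulator obtains its own bit, when it first needs it, by one query to its parent. Until then, the rest of the system is just an adaptive querying strategy for it. There are $N^{O(1)}$ simulators, so w.h.p. none reads its bit during its first $q$ queries. On this event, the root reads $b$ only after more than $q^h$ queries to $z_h(b)$.

An algorithm with $q^h$ queries therefore distinguishes $z_h(0)$ from $z_h(1)$ with advantage $o(1)$. It cannot compute $\varphi$ with error $0.4$, and the lifting theorem completes the proof. ∎

## 3 Lower Bounds for EMD Query

**High-level idea.** For an arc $(u,v)$, put supply at $v$ and an equal demand at a point equidistant from $u$ and $v$. Serving this demand from $u$ costs nothing extra and releases the supply at $v$. So flow along arcs is free, while flow beyond the network's capacity must pay to jump across a gap.

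Wiring a general network in $\mathbb R^d$ wastes a polynomial factor, which would spoil the exponent. In the hierarchy, however, the children can fill a constant fraction of their parent's volume, and each wire belongs to only one frame. The waste is then $N^{O(1)}$ with an exponent independent of $h$, while the hardness is nearly $N^h$.

**Theorem 2.** Fix $\xi>0$.

(i) Fix $d\ge3$. For all small $\epsilon$, there are $P\subset\mathbb R^d$ and $T$ for which the $\epsilon$-query needs $\epsilon^{-d+\xi}$ bits, even with integer weights of total $W\le\epsilon^{-d}$.

(ii) Fix $\rho>0$ with $2^\rho$ an integer. For all small $\epsilon$, there are a Euclidean set $P$ of doubling dimension at most $\rho$ and a threshold $T$ for which the $\epsilon$-query needs $\epsilon^{-\rho+\xi}$ bits, even with integer weights of total $W\le\epsilon^{-\rho}$.

(iii) Fix $d\ge3$ and let $n$ be large. Let Alice and Bob hold multisets $A,B$ of $n$ points of $\{0,\dots,n^2\}^d$. For some $T>0$, distinguishing $\mathcal{EMD}(A,B)<(1-n^{-\xi})T$ from $\mathcal{EMD}(A,B)>(1+n^{-\xi})T$ needs $n^{1-1/d-\xi}$ bits.

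**Remark 1.** Claim 1 matches the exponents in (i) and (ii). The lower bounds also transfer to other models.

- The tree of [8] on $P$ is public, and the two weights at a node take $O(\log\frac1\epsilon)$ bits. So every adaptive randomized algorithm must read $\epsilon^{-d+o(1)}$ nodes in case (i) and $\epsilon^{-\rho+o(1)}$ nodes in case (ii).
- The same bounds hold for range counting queries, and for probes into arbitrary data structures built separately for $A$ and $B$ with words of $\epsilon^{-o(1)}$ bits.
- They also hold for the product of space and number of passes of an insertion-only streaming algorithm.

The proof uses three lemmas. A *drawing* of $\mathcal K_h$ is a network $\mathcal D$ with the same labeled switches and the same value on every input, whose vertices are distinct Euclidean points. Each arc $e$ comes with a point $p_e$ at the same distance $r_e$ from both of its ends, and all switches have the same $r_e$. Let $P$ consist of the vertices and the points $p_e$. Since exactly half of the switches are present, the number
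$$C=\sum_{e\text{ present}}\mathrm{cap}(e)\,r_e$$
does not depend on the input.

A function $g$ on the vertices is *admissible* if it is $1$-Lipschitz and, for every arc $e=(u,v)$ and every vertex $w$,
$$g(w)-\|w-p_e\|\le\max\{g(u),g(v)\}-r_e.\tag{4}$$
Its *cost* is $\sum\mathrm{cap}(e)\max\{g(u)-g(v),0\}$, summed over the present arcs $e=(u,v)$. The drawing has *margin* $\gamma$ if every input has an admissible $g$ with $g(s)-g(t)=\gamma$ and cost $\gamma\cdot\mathrm{val}(\mathcal D)$.

**Lemma 3.** Let $\mathcal D$ have margin $\gamma>0$. Without communication, the players can choose integer weights on $P$ of a fixed total $W\le6\,\mathrm{size}(\mathcal D)$ such that:

- if $\mathrm{val}(\mathcal D)\ge F^*$, then $W\cdot\mathcal{EMD}(A,B)\le C$;
- if $\mathrm{val}(\mathcal D)\le F^*-N^h/4$, then $W\cdot\mathcal{EMD}(A,B)\ge C+\gamma N^h/4$.

*Proof.* Write $\mathbf 1_p$ for a unit weight at $p$. For $e=(u,v)$, let $\omega_e=\mathrm{cap}(e)(\mathbf 1_v-\mathbf 1_{p_e})$. Let $E_B$ be the set of Bob's present switches, and $E_A$ the set of all other present arcs. Put
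$$\alpha_0=\sum_{p\in P}\mathbf 1_p+\sum_{e=(u,v)}\mathrm{cap}(e)(\mathbf 1_v+\mathbf 1_{p_e}),$$
$$\alpha=\alpha_0+F^*\mathbf 1_s+\sum_{e\in E_A}\omega_e,\qquad \beta=\alpha_0+F^*\mathbf 1_t-\sum_{e\in E_B}\omega_e.$$
Both are positive, with total $W=|P|+2\,\mathrm{size}(\mathcal D)+F^*\le6\,\mathrm{size}(\mathcal D)$.

If there is a flow $\psi$ of value $F^*$, then
$$\alpha-\beta=\sum_{e=(u,v)\text{ present}}\Big(\psi_e(\mathbf 1_u-\mathbf 1_{p_e})+(\mathrm{cap}(e)-\psi_e)(\mathbf 1_v-\mathbf 1_{p_e})\Big),$$
and (1) gives the first statement.

For the second, take $g$ from the definition of margin. Let $f(p)=\max_w\,(g(w)-\|p-w\|)$, where $w$ ranges over the vertices. This function is $1$-Lipschitz and equals $g$ on the vertices. By (4), $f(p_e)=\max\{g(u),g(v)\}-r_e$. Substituting $f$ into (1) gives $W\cdot\mathcal{EMD}(A,B)\ge\gamma F^*+C-\gamma\,\mathrm{val}(\mathcal D)$. ∎

**Lemma 4.** Let $d\ge3$, and let $m\ge c$ be an integer with $m^d\ge cM$. For some integer $K\le cN^{1+o(1)}$, the network $\mathcal K_h$ has a drawing in a cube of side $mK+2$ in $\mathbb R^d$ with
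$$\gamma\ge\frac12\Big(\frac c{10m}\Big)^h,\qquad \mathrm{size}(\mathcal D)\le c^hm^dK^2N^{h+o(1)},\qquad C\le m^dK^2N^{h+o(1)}.$$
All coordinates of $P$ are multiples of $\frac12(mK+2)^{-h}$.

*Proof.* Choose a multiple $K\ge16$ of $4$ so that the vertices and arcs of each frame can be given distinct numbers in $[1,K/4)$. We draw $\mathcal K_j$ recursively, with its terminals at $(-1,0,\dots,0)$ and $(mK+1,0,\dots,0)$ and all other vertices in $[0,mK]^d$. The frame is drawn with unit edges of the integer grid.

**Vertices.** The *scaffold* of frame vertex $i$ consists of all axis-parallel grid lines in $[0,mK]^d$ whose $d-1$ fixed coordinates are congruent to $i$ modulo $K$. It is connected. Different scaffolds are disjoint, because $2(d-1)>d$.

**Arcs.** Let $\mathrm{stair}(a;i,i')$ be the grid path from $(a,i,\dots,i)$ to $(a,i',\dots,i')$ that changes coordinates $2,\dots,d$ in turn. At its inner points these coordinates are not all equal. So if $0\le i,i'<K$ and $a\bmod K$ is not a vertex number, its inner points avoid all scaffolds.

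Draw arc number $a$, from vertex $i$ to vertex $i'$, as the directed path $\mathrm{stair}(a;i,i')$ with the same capacity. If the arc is a switch, only the last edge of the path is a switch.

**Children.** Divide $[0,mK]^d$ into $m^d$ cells of side $K$, and give each child its own cell. In coordinates relative to the cell, put a scaled drawing of the child in the *box*
$$[K/2+1,\,3K/4-1]\times[K/2,\,3K/4]^{d-1},$$
with terminals at $(K/2+1,K/2,\dots,K/2)$ and $(3K/4-1,K/2,\dots,K/2)$.

Let these terminals be the frame vertices $i$ and $i'$. Connect them to their scaffolds by $\mathrm{stair}(K/2;i,K/2)$ and $\mathrm{stair}(3K/4;i',K/2)$, each followed by one *entry edge* parallel to the first axis. Likewise, in the coordinates of the whole cube, connect the terminals of $\mathcal K_j$ by $\mathrm{stair}(0;s,0)$ and $\mathrm{stair}(mK;t,0)$, each followed by one edge. Any two stairs are disjoint, since they lie in different hyperplanes or different cells.

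Every edge of a scaffold or a connection gets capacity $U_j$ in both directions. Contracting these edges recovers a subdivision of $\mathcal K_j$. Conversely, a maximum flow has value at most $U_j$, so its simple paths can be routed through them. Thus the value is unchanged. Let $p_e$ be the midpoint of $e$.

**Size.** Let $\lambda_j$ be the edge length in the frames of the copies of $\mathcal K_j$. Then $\lambda_h=1$ and
$$\frac{\lambda_j}{\lambda_{j-1}}=\frac{mK+2}{K/4-2}\in[4m,10m].$$
This gives the statement on coordinates. There are $(cM)^{h-j}$ copies of $\mathcal K_j$, each with $O(m^dK^2)$ frame edges of capacity at most $U_j$. Summing over $j$ gives the bound on the size. It also gives the bound on $C$, because $c^{h-j}\lambda_j\le1$.

**Admissibility.** We show that $g$ is admissible whenever, for every $j$, it varies by at most $\lambda_j/2$ on each drawn copy of $\mathcal K_j$. In such a copy, the box of a child is at distance at least $\lambda_j$ from

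- all other boxes;
- all drawn frame vertices except the child's two terminals;
- the midpoints of all frame edges except the child's two entry edges.

Take two distinct vertices, and let the smallest copy containing both have level $j$. They are at distance at least $\lambda_j$, so $g$ is $1$-Lipschitz.

For (4), we may assume that $w$ is not an end of $e$. Let the smallest copy containing $e$ and $w$ have level $j$, so that $r_e\le\lambda_j/2$. If $\|w-p_e\|\ge\lambda_j$, then (4) holds. The midpoint of a unit grid edge is at distance at least $\sqrt5/2$ from every grid point other than its ends. So the only remaining case is that $e$ is an entry edge of a child and $w$ is a non-terminal vertex of that child. Then the first coordinates of $w$ and $p_e$ differ by at least $r_e+\lambda_{j-1}$. One end of $e$ lies in the child, where $g$ varies by at most $\lambda_{j-1}/2$, so (4) holds again.

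**Margin.** For each input we construct a function $g_j$ from the vertices of the original network $\mathcal K_j$ to $[0,c^j]$. It will satisfy $g_j(s)=c^j$ and $g_j(t)=0$, have cost $c^j\,\mathrm{val}(\mathcal K_j)$, and vary by at most $c^i$ on each copy of $\mathcal K_i$.

Take a minimum cut of the frame, with each chain regarded as one arc. Put $g_j=c^j$ on its source side $S$ and $g_j=0$ on the other side. For $j=0$ this completes the definition. For $j\ge1$, extend $g_j$ to each chain as follows.

- If its ends are on the same side, use a constant.
- If it leaves $S$, use $g_{j-1}+(c-i)c^{j-1}$ on its $i$-th copy. The cost is $c^j$ times the capacity of the chain.
- If it enters $S$, use $ic^{j-1}$ on the sink of the $i$-th copy and $(i-1)c^{j-1}$ on the rest of that copy. The cost is $0$, because no arc of a copy leaves its sink.

Transfer $\lambda_0g_h/2$ to the drawing. Scaffolds and connections take the value of their vertex, and the inner points of an arc's path take the value of its tail. This preserves the cost. The function is admissible because $c^j\lambda_0\le\lambda_j$. Hence the drawing has margin $c^h\lambda_0/2$, and $\lambda_0\ge(10m)^{-h}$. ∎

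**Lemma 5.** Let $2^\rho\ge2$ be an integer, fix $\theta\in(0,1/2)$, and let $c=1$. Then $\mathcal K_h$ has a drawing of size at most $N^{h+o(1)}$ and margin at least $N^{-(h+4)\log(1/\theta)/\rho-2-o(1)}$, in which $P$ has diameter at most $1$ and doubling dimension at most $\rho$.

*Proof.* We use $\mathcal D=\mathcal K_h$, and perturb the standard Euclidean embedding of an ultrametric.

Build a rooted tree for each copy of $\mathcal K_j$. Its root has two branches. In the first, the nodes at depth $H$ are the frame arcs. In the second, they are the roots of the children's trees, together with the frame vertices that are not terminals of children. Every node has at most $2^\rho$ successors, and a common depth $H\le(1+o(1))\log N/\rho$ suffices. In the tree of $\mathcal K_h$, every vertex and every arc is a leaf exactly once.

Give the non-root nodes mutually orthogonal vectors. At depth $i$, the squared length is $\theta^{2i-2}/2$ for a leaf and $(\theta^{2i-2}-\theta^{2i})/2$ otherwise. Place each leaf at the sum of the vectors on its path to the root, and let $p_e$ be the position of the leaf $e$. Two leaves whose lowest common ancestor has depth $i$ are then at distance $\theta^i$.

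Put $R_j=\theta^{(h-j)H}$ and $\gamma=\theta^{(h+4)H}/N^2$. If $e$ is a frame arc of level $j$, then $p_e$ is at distance $R_j$ from both ends of $e$, and at least $R_j$ from every vertex.

Now change the leaf vectors, keeping their lengths and keeping them orthogonal to the vectors of inner nodes. Make the inner product of each such $e$ with each of its ends equal to $\gamma R_j$, and leave the other inner products $0$. To see that this is possible, note that $e$ and its ends have depth at most $(h-j+2)H$. Their vectors therefore have squared length at least
$$R_j^2\theta^{4H}/2\ \ge\ (N^2/2)\,\gamma R_j.$$
Each leaf takes part in at most $N^{1+o(1)}$ of these inner products. So the Gram matrix is diagonally dominant, and hence positive semidefinite.

Only the distances from $p_e$ to the ends of $e$ change. They become $r_e=\sqrt{R_j^2-2\gamma R_j}\le R_j-\gamma$. Distinct vertices are at distance at least $\gamma$. Hence $\gamma$ times the indicator of the source side of a minimum cut is admissible, and the margin is $\gamma$.

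No distance has increased, and each is at least $1-2/N^2\ge2\theta$ times its old value. Consider a set $P\cap Ball(p,2r)$ with at least two points, and let their lowest common ancestor have depth $i$. Then $2r\ge2\theta^{i+1}$. Each of the at most $2^\rho$ subtrees below that ancestor has diameter at most $\theta^{i+1}\le r$, which bounds the doubling dimension. ∎

*Proof (of Theorem 2).* Apply Theorem 1 with a small $\xi'$ and a large $h$. In Lemma 3, take $T=(C+\gamma N^h/8)/W$. The query then needs $\Omega(N^{(1-\xi')h})$ bits on instances with gap
$$\delta\ge\frac{\gamma N^h}{8W}.$$

(i) Use Lemma 4 with $c=1$ and $m=\lceil M^{1/d}\rceil$. Then
$$\gamma\ge N^{-h/d-o(1)},\qquad W\le N^{h+3+o(1)},\qquad \Delta\le N^{4/3+o(1)}.$$
So $\delta/\Delta>N^{-a}$ for large $N$, where $a=h/d+5$. Take $N=\lfloor\epsilon^{-1/a}\rfloor$. Then $\delta>\epsilon\Delta$ and $W\le\epsilon^{-d}$, and the lower bound is $\Omega(\epsilon^{-(1-\xi')h/a})$. Its exponent tends to $d$ as $h\to\infty$ and $\xi'\to0$.

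(ii) Use Lemma 5 in the same way, with $a=(h+4)\log(1/\theta)/\rho+3$. Here $W\le N^{h+o(1)}\le\epsilon^{-\rho}$. The exponent $(1-\xi')h/a$ tends to $\rho$ as $h\to\infty$, $\xi'\to0$ and $\theta\to1/2$.

(iii) Use Lemma 4 with $c=m=\lceil M^{1/(d-1)}\rceil$. Then $\gamma\ge10^{-h}/2$ and $m^dK^2\le N^{9/2+o(1)}$. So $\delta/T>N^{-5}$ and $W\le N^a$ for large $N$, where $a=hd/(d-1)+5$.

Take $N=\lfloor n^{1/a}\rfloor$, and add common points to both sides until each has $n$ points. Since $2(mK+2)^{h+1}\le N^{2h+2+o(1)}\le n^2$, scaling and translating puts $P$ in $\{0,\dots,n^2\}^d$. These steps multiply the EMD by a fixed factor. We multiply $T$ by the same factor, which preserves $\delta/T$. For large $h$ and small $\xi'$, we have $N^{-5}\ge n^{-\xi}$ and $(1-\xi')h/a>1-1/d-\xi$. ∎

## 4 Future Work

We have determined the communication exponent of the additive EMD query for every fixed $d\ge3$ and every fixed positive doubling dimension. Our argument does not cover the plane, where different scaffolds would intersect. We also do not know whether the exponent $1-1/d$ in Theorem 2(iii) is optimal, or whether the factors $\epsilon^{o(1)}$ can be made polylogarithmic.

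## 5 Proofs of Claims 2 and 3

**Proof of Claim 2.** Put $\eta=1/(4k^2)$. For a polynomial $f$ of degree at most $k$, Markov's inequality for derivatives gives $\max_{[0,1]}|f'|\le2k^2\max_{[0,1]}|f|$. Hence
$$\max_{[0,1]}|f|\le\max_{[\eta,1]}|f|+\tfrac12\max_{[0,1]}|f|,$$
and so $|f(0)|\le2\max_{[\eta,1]}|f|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega=\omega^+-\omega^-$ on $[\eta,1]$, of total variation at most $2$, with $f(0)=\int f\,d\omega$ for all such $f$. Write $\mathbf 1_p$ for the point mass at $p$. The measures $\mathbf 1_0+\omega^-$ and $\omega^+$ have the same mass, which is at most $2$, and equal moments up to order $k$.

Normalize them to probability measures $\pi'_+$ and $\pi'_-$. Then $\pi'_+(\{0\})\ge1/2$, so their common mean $\bar p$ is at most $1/2$. The measures $\pi_\pm=\frac12(\pi'_\pm+\mathbf 1_{1-\bar p})$ have all the required properties. ∎

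**Proof of Claim 3.** Let $H_j=H\cap(V_{j-1}\times V_j)$ and $R_0=V_0$. For $j\ge1$, let $H_j^*$ be the union of all edge sets in $H_j$ whose vertices of degree one all lie in $R_{j-1}$. The union has this property too. Let $R_j$ be the set of vertices of $V_j$ with degree greater than $k$ in $H_j^*$, and put $R(H)=R_L$. By induction, these sets increase with $H$.

The sum of $\deg(v)-2$ over the vertices of $H_j^*$ is at most $2\,\mathrm{cyc}(H)$. Vertices of $R_j$ contribute at least $k-1$ each. The only negative terms are equal to $-1$ and come from $R_{j-1}$. Therefore
$$(k-1)|R_j|\le|R_{j-1}|+2\,\mathrm{cyc}(H),$$
and iterating gives the bound on $|R(H)|$.

Now fix the signs on $V_0$ and $V_L$. The distribution of the statuses on $H$ is determined by the expectations of their products over subsets $E\subseteq H$. Let $a_v$ and $b_v$ count the edges of $E$ from $v$ to the next layer and to the previous layer, respectively. Write $\tau_v=2p_v-1$, with $\tau_v=1$ on $V_0$. By independence,
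$$\mathbb E\prod_{(u,v)\in E}\chi_{uv}=\prod_v\mathbb E\big[\sigma_v^{a_v}\tau_v^{b_v}\big].\tag{5}$$

If $v\notin V_0$ and $b_v\le k$, then by Claim 2 the factor of $v$ is $\mathbb E[\sigma_v^{a_v}]$ times a moment that is the same for both signs. This moment is $0$ when $b_v=1$. So (5) vanishes, whatever the signs on $V_L$, unless both of the following hold:

- no vertex has $b_v=1$;
- every vertex of $V_1\cup\dots\cup V_{L-1}$ with $a_v=1$ has $b_v>k$.

Suppose they hold. We show by induction that $E\cap H_j\subseteq H_j^*$. By the first condition, a vertex $v$ of degree one in $E\cap H_j$ lies in $V_{j-1}$ and has $a_v=1$. If $j=1$, it lies in $R_0$. Otherwise $b_v>k$ by the second condition, and the induction hypothesis gives $v\in R_{j-1}$. This proves the inclusion.

Consequently, every $v\in V_L\setminus R_L$ has $b_v\le k$. It also has $a_v=0$, so its factor in (5) does not depend on its sign. ∎
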